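\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\SU}{\mathrm{SU}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ad}{\mathrm{ad}}

\title{\LARGE \bf
Flat and Non-Flat Right-Invariant Systems on $\SU(n)$, with\\
Closed-Form Motion Planning for Star-Coupled Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
A control system is flat when its generic trajectories can be written locally, without integration, in terms of arbitrary functions and their derivatives. Flatness has been used to generate single-qubit gates, and Lyapunov tracking has taken its place in higher dimension. We prove that the driftless system on $\SU(n)$ in which one level is coupled to each of the others by an unconstrained complex control is flat for every $n$. One formula gives all of its trajectories and yields elementary controls that reach any gate exactly in any prescribed time. We also prove flatness for a larger class of coupling graphs, for a ladder on $\mathrm{U}(n)$ with $n$ real controls, and for every right-invariant system on $\SU(n)$ with at most $n-2$ unactuated directions. In the other direction, such a system is never flat if its control matrices fail to generate $\su(n)$, and almost no driftless system with $2\le m\le n^2/4$ controls is flat. The two-spin example of Silveira, Pereira da Silva and Rouchon is flat after the rotating wave approximation and not before it.
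\end{abstract}

\section{INTRODUCTION}

Let a quantum gate $X\in\SU(n)$, $n\ge2$, evolve according to
\begin{equation}\label{sys}
 \dot X=HX,\qquad H=H_0+\sum_{k=1}^m u_kH_k .
\end{equation}
Here $H_0,\dots,H_m\in\su(n)$, the matrices $H_1,\dots,H_m$ are linearly independent, and the controls $u_k\in\R$ are unconstrained. The system is \emph{driftless} if $H_0=0$. The \emph{flatness problem} asks for $m$ functions of $X,u,\dot u,\dots$ from which $X$ and $u$ can be recovered without solving a differential equation \cite{FLMR}. Where such flat outputs exist, the system is linearizable by dynamic feedback and motion planning becomes interpolation.

Pereira da Silva and Rouchon \cite{PR} used flatness to generate gates for $n=2$. For general $n$, Silveira, Pereira da Silva and Rouchon \cite{SPR} introduced Lyapunov tracking of a periodic reference, later developed in \cite{SPR2}, \cite{Ara}. That method applies to every controllable driftless system, but its convergence is asymptotic and its controls come from numerical integration. This leaves the question of whether flatness is really lost for $n>2$.

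We show that it is lost for generic systems with at most $n^2/4$ controls, and that it survives in every dimension for several standard models. One of them is the example of \cite{SPR}, a \emph{star}: one level is coupled to all the others. Theorem~\ref{star} describes all trajectories of a star. Theorem~\ref{flat} proves flatness for three families of systems, the first of which contains the stars. Theorem~\ref{nonflat} contains the negative results. It excludes parametrizations of any order by any number of arbitrary functions.

Earlier general theorems treat controllable systems with one unactuated direction \cite{CLM}, and driftless ones with two unactuated directions \cite{MR95} or two controls \cite{MR94}. Sufficient conditions for $2m-1$ or $2m$ states appear in \cite{LF}. The star has $2n-2$ controls and $(n-1)^2$ unactuated directions, and to our knowledge its flatness was not known for any $n\ge3$. Particular exact controls for it are known, from pulse sequences \cite{IKV} and from time-optimal synthesis \cite{ADS}. The classical Frenet construction shows that a ladder with real couplings is flat when all level shifts are controlled; we need only one shift. On the negative side, the ruled manifold criterion \cite{Slu}, \cite{Rou} is satisfied by every control-affine system, so it does not directly exclude (\ref{sys}).

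Several of our tools are classical. The Cayley transform takes an open dense part of a Stiefel manifold onto a two-step nilpotent group \cite{KW}. Such groups are steered by sinusoids in \cite{Bro}, \cite{MS}. Lemma~\ref{lin} is Brunovsk\'y's construction \cite{Bru}, and symmetry reduction is used for dynamic linearization in \cite{CKV}. Our obstruction, Lemma~\ref{obs}, is a multi-input form of the argument of Hilbert \cite{Hil} and Cartan \cite{Car}.

Section~II states the results and solves the star. Section~III returns to the example of \cite{SPR}, and Section~IV lists what remains open. Theorems~\ref{flat} and~\ref{nonflat} are proved in the Appendix.

\section{MAIN RESULTS}

We write $\imath$ for the imaginary unit, $\langle A,B\rangle=\Re\,\mathrm{tr}(A^\dag B)$, and $\fp=\mathrm{span}\{H_1,\dots,H_m\}$. A \emph{jet} is a sequence $(X,u,\dot u,\dots)$. A function of the jet depends on finitely many of its terms, and a dot denotes its derivative along (\ref{sys}).

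\begin{definition}\label{dflat}
System (\ref{sys}) is \emph{flat at a jet} if, near that jet, there is a smooth function $y=(y_1,\dots,y_m)$ such that
\begin{equation}\label{par}
 X=\phi(y,\dots,y^{(r)}),\qquad u=\psi(y,\dots,y^{(r+1)})
\end{equation}
for some $r$ and some smooth $\phi,\psi$. It is \emph{flat} if this holds on an open dense set of jets.
\end{definition}

The formula for $u$ follows from the one for $X$, since $H=\dot XX^\dag$. Our negative results concern a weaker property.

\begin{definition}\label{dpar}
System (\ref{sys}) is \emph{parametrizable} if there are integers $\ell,r$, a non-empty open set $\mathcal O\subset\R\times(\R^\ell)^{r+2}$, and smooth maps $\phi(t,y,\dots,y^{(r)})\in\SU(n)$ and $\psi(t,y,\dots,y^{(r+1)})\in\R^m$ on $\mathcal O$, with two properties. First, $(X,u)=(\phi,\psi)$ solves (\ref{sys}) along every smooth curve $y(t)\in\R^\ell$ for which it is defined. Second, $(\phi,\psi)$ is a submersion for each fixed $t$.
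\end{definition}

\begin{remark}\label{imp}
Flatness at one jet implies parametrizability. Indeed, order the forms $dy_i^{(k)}$ by $k$ and then by $i$. Suppose that, on an open set, one of them is a smooth combination of its predecessors. Then so are all its derivatives, and the forms of order at most $N+r+1$ span a space of dimension at most $(m-1)N+O(1)$. This is impossible, because that space contains $du,\dots,du^{(N)}$. Hence $(y,\dots,y^{(r+1)})$ is a submersion somewhere, and (\ref{par}) is a parametrization on an open part of its image.
\end{remark}

Let $\Gamma$ be a simple graph on the levels $1,\dots,n$. The \emph{system of $\Gamma$} is the driftless system in which $H=(h_{ij})$ is any skew-Hermitian matrix with $h_{ij}=0$ unless $ij$ is an edge. In particular $h_{ii}=0$, and there are two real controls per edge. This is the usual resonant model in the rotating wave approximation (RWA). The \emph{star} has the edges $in$, $i<n$, and its control is the column $h=(h_{1n},\dots,h_{n-1,n})^T$.

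We begin with a change of coordinates. Let $F=(A\;\;B)$ be a $p\times n$ matrix with $A$ square and $I+A$ invertible. Put
\begin{equation}\label{cay}
 C=(I+A)^{-1},\qquad Z=CB,
\end{equation}
so that $CF=(I-C\;\;\,Z)$. Multiplying this by its adjoint gives
\begin{equation}\label{id1}
 C(FF^\dag-I)C^\dag=I+ZZ^\dag-C-C^\dag .
\end{equation}
Also $C\dot F=(-\dot C\;\;\dot Z)-\dot CF$. When $FF^\dag=I$, multiplication by $(CF)^\dag$ gives
\begin{equation}\label{id2}
 C\dot FF^\dag C^\dag=\dot ZZ^\dag-\dot C .
\end{equation}
Take for $F$ the first $p$ rows of $X$. Then $\dot FF^\dag$ is the upper left block of $H$. So the absence of couplings among the first $p$ levels is the single equation $\dot C=\dot ZZ^\dag$.

\begin{theorem}\label{star}
Let $z$ be a $C^1$ curve in $\mathbb C^{n-1}$, defined on an interval. Let $C$ be a primitive of $\dot zz^\dag$ such that
\begin{equation}\label{quad}
 C+C^\dag=I+zz^\dag
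\end{equation}
at one time. Then $C$ is always invertible and, with $\sigma=\det C/\overline{\det C}$,
\begin{equation}\label{sol}
\begin{gathered}
 X=\begin{pmatrix}C^{-1}-I&C^{-1}z\\ -\sigma z^\dag C^{-1}&\sigma(1-z^\dag C^{-1}z)\end{pmatrix},\\
 h=\bar\sigma\,C^{-1}\dot z
\end{gathered}
\end{equation}
is a solution of the star system on $\SU(n)$. Conversely, every solution with continuous controls has this form on its whole interval, up to a constant right factor in $\SU(n)$.
\end{theorem}

\begin{proof}
The two sides of (\ref{quad}) have the same derivative, so (\ref{quad}) holds at all times and $C$ is invertible. Let $F$ be the first block row of $X$. By (\ref{id1}), $FF^\dag=I$.

Put $k=(-z^\dag\;\;1)$. Then $CFk^\dag=Cz$, so $Fk^\dag=z$. The row $g=k-z^\dag F$ is therefore orthogonal to the rows of $F$, and $gg^\dag=kk^\dag-z^\dag z=1$. The last row of $X$ is $\sigma g$, and
\[
 \det\binom{F}{g}=\det\binom{F}{k}=\det\big(C^{-1}(I-C+zz^\dag)\big)=\frac1\sigma .
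\]
Thus $X\in\SU(n)$. Next, $C\dot F=\dot zk-\dot zz^\dag F=\dot zg$, so the first block row of $\dot XX^\dag$ is $(0\;\;h)$. Since $\dot XX^\dag$ is skew-Hermitian and traceless, it has the form required by the star.

For the converse, let $\Sigma\subset\SU(n)$ be the set where $I+A$ is singular, with $p=n-1$. A matrix in $\Sigma$ acts as $-1$ on a complex line of $\mathbb C^{n-1}\times\{0\}$. Pairs consisting of such a line and such a matrix form a manifold of dimension $2(n-2)+(n-1)^2-1=n^2-4$. Given a solution $X(t)$, the set $\bigcup_tX(t)^\dag\Sigma$ is thus a $C^1$ image of a manifold of dimension $n^2-3$. It has measure zero in $\SU(n)$.

Choose $R$ outside this set and apply (\ref{cay}) to $X(t)R$, writing $z$ for $Z$. By (\ref{id1}) and (\ref{id2}), relation (\ref{quad}) holds and $\dot C=\dot zz^\dag$. An element of $\SU(n)$ is determined by its first $n-1$ rows, so $X(t)R$ is given by (\ref{sol}).
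\end{proof}

Motion planning for the star now takes one diagonalization.

\begin{algorithm}\label{alg}
Let $X_\infty\in\SU(n)$ have upper left block $A_\infty$ of size $n-1$.
\begin{enumerate}
\item Choose $\omega\ne-1$ with $|\omega|=1$ and $I+\omega A_\infty$ invertible. Put $R=\mathrm{diag}(\omega,\dots,\omega,\omega^{1-n})$. Let $(0,C_0)$ and $(z_1,C_1)$ be the coordinates $(Z,C)$ of $R$ and of $X_\infty R$.
\item By (\ref{quad}), $K=C_1-C_0-\frac12z_1z_1^\dag$ is skew-Hermitian. Write $K=\imath\sum_{j=1}^{n-1}\varepsilon_jw_jw_j^\dag$ with $\varepsilon_j=\pm1$.
\item For $0\le t\le1$, put $z(t)=tz_1+w(t)$, where
\[
 w(t)=\sum_{j=1}^{n-1}\frac{e^{2\pi\imath\varepsilon_j(2j)t}-e^{2\pi\imath\varepsilon_j(2j-1)t}}{\sqrt{2\pi(4j-1)}}\,w_j .
\]
Put $C(t)=C_0+\int_0^t\dot zz^\dag$ and take $h$ from (\ref{sol}).\hfill$\blacksquare$
\end{enumerate}
\end{algorithm}

The curve $w$ has mean zero and vanishes at both ends. Its frequencies are distinct, so $\int_0^1\dot ww^\dag=K$. Hence $z(1)=z_1$ and $C(1)=C_0+\frac12z_1z_1^\dag+K=C_1$. The control $h$ steers $R$ to $X_\infty R$, and by right-invariance it steers $I$ exactly to $X_\infty$. It is a rational function of $t$ and $e^{2\pi\imath t}$ with no pole at real times.

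Given $T>0$, take a smooth $s:\R_+\to[0,1]$ with $s(0)=0$ and $s=1$ on $[T,\infty)$. The smooth control $\dot s\,h(s)$ gives $X(t)=X_\infty$ for all $t\ge T$. For the star, the motion planning problem of \cite{SPR} is thus solved in finite time, with a constant reference.

Formula (\ref{sol}) still contains the integral that defines $C$. The next theorem removes it, and covers many other systems. We write $E_{ij}$ for the matrix units.

\begin{theorem}\label{flat}
The following systems are flat.

(a) The system of a graph $\Gamma$, provided that for some $1\le p\le n-1$:
\begin{itemize}
\item no edge joins two of the vertices $1,\dots,p$;
\item vertex $n$ is adjacent to all the others;
\item each vertex $j$ with $p<j<n$ is adjacent to all but at most $n-1-j$ of the vertices $i<j$.
\end{itemize}

(b) The ladder with $n$ real controls
\[
 H=\sum_{j=1}^{n-1}u_j(E_{j,j+1}-E_{j+1,j})+\imath u_nE_{nn},
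\]
taken on $\mathrm U(n)$ instead of $\SU(n)$.

(c) Every system (\ref{sys}), with any drift, such that $\fp$ has codimension at most $n-2$ in $\su(n)$.
\end{theorem}

\begin{remark}
Part (a) contains the stars ($p=n-1$), the complete graphs ($p=1$), and hence all connected graphs on three levels. It also contains every graph in which at least half of the vertices are adjacent to all the others: number these last and take $p=1$.
\end{remark}

Flatness is nevertheless exceptional when the controls are few.

\begin{theorem}\label{nonflat}
(a) If $H_1,\dots,H_m$ do not generate $\su(n)$ as a Lie algebra, then (\ref{sys}) is not parametrizable, whatever the drift.

(b) Let $2\le\mu\le n^2/4$. For almost every $\mu$-dimensional subspace $\fq\subset\su(n)$, no system (\ref{sys}) with $\mathrm{span}\{H_0,\dots,H_m\}=\fq$ is parametrizable. In particular, almost every driftless system with $2\le m\le n^2/4$ controls is flat at no jet.
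\end{theorem}

\begin{remark}
The bound in Theorem~\ref{flat}(c) is optimal up to a factor of about two. The block diagonal matrices with blocks of sizes $n-1$ and $1$ form a maximal subalgebra $\fp$ of codimension $2n-2$. With any $H_0\notin\fp$ the system is controllable, and by Theorem~\ref{nonflat}(a) it is not flat.
\end{remark}

\section{QUANTUM MECHANICAL EXAMPLE}

The example of \cite{SPR} consists of two spins with a Heisenberg coupling, driven by the three components of a field. In the basis used there, the three control matrices are real and antisymmetric. They generate a subalgebra of $\mathfrak{so}(4)$, so by Theorem~\ref{nonflat}(a) this model is not flat.

After the RWA it becomes the system of a star on four levels, centered at level $1$, with
\[
 h_{14}=u_1+\imath u_2,\quad h_{13}=u_3+\imath u_4,\quad h_{12}=u_5+\imath u_6 .
\]
This system has $15$ states and $6$ controls, and it is flat by Theorem~\ref{flat}(a). Remark~\ref{expl} in the Appendix gives its flat outputs.

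List the levels in the order $2,3,4,1$. The goal state of \cite{SPR}, called C--NOT there, becomes
\[
 X_\infty=\mathrm{diag}(1,J,1),\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
It is generated by a circle of area $1/2$. In Theorem~\ref{star} take $C(0)=I/2$ and $z=(0,\zeta)$, where
\[
 \zeta(t)=\frac1{\sqrt{2\pi}}\begin{pmatrix}\cos2\pi t-1\\-\sin2\pi t\end{pmatrix}.
\]
Integration gives $2C=\mathrm{diag}(1,\,I+\zeta\zeta^T+\kappa J)$, with $\kappa(t)=(\sin2\pi t)/(2\pi)-t$. Since $C$ is real, $\sigma=1$. The controls are
\[
 \begin{pmatrix}u_3\\u_1\end{pmatrix}=-2\,(I+\zeta\zeta^T+\kappa J)^{-1}\dot\zeta ,
\]
and the other four vanish. At $t=1$ we have $\zeta=0$ and $\kappa=-1$. As $2(I-J)^{-1}-I=J$, formula (\ref{sol}) gives $X(1)=X_\infty$ exactly.

\section{CONCLUDING REMARKS}

These results are not a full classification. On four levels, the connected graphs left undecided are the path, the cycle, and the triangle with a pendant edge. For generic driftless systems, our theorems say nothing in the range $n^2/4<m\le n^2-n$. Theorem~\ref{nonflat} excludes formulas built from arbitrary functions and their derivatives, but not formulas that also contain integrals. Finally, the flat outputs have singularities, whereas (\ref{sol}) has none, and no optimality is claimed for Algorithm~\ref{alg}.

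\appendix

\subsection{Proof of Theorem~\ref{flat}}

In all three cases the control matrices generate the Lie algebra of the group. In (a) this holds because $\Gamma$ is connected. In (b) the first $n-1$ matrices generate $\mathfrak{so}(n)$, and the $\mathrm{SO}(n)$-orbit of $\imath E_{nn}$ spans the imaginary symmetric matrices. In (c), a proper subalgebra $\fk\supset\fp$ would act faithfully on $\fk^\perp$, since the kernel of this action is an ideal of $\su(n)$. This is impossible, because $\dim\fk>(n-2)^2$.

Let $\K$ be the field of real rational functions of the jet. Its only elements with $\dot f=0$ are the real numbers. Indeed, if $f$ depends on $u_k^{(l)}$ with $l$ maximal, then $\dot f$ depends on $u_k^{(l+1)}$. So $\dot f=0$ forces $f$ to depend on $X$ alone and to be annihilated by all the control vector fields.

We choose the outputs in stages. An element of $\K$ is called \emph{known} if it is algebraic over the field generated by $\R$, the outputs chosen so far, and their derivatives. A complex matrix is known if the real and imaginary parts of its entries are. The known elements form a subfield that is stable under differentiation.

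If $X$ is known after $m$ outputs, the system is flat. To see this, apply the implicit function theorem to the minimal polynomials of the real coordinates of $X$. This is possible outside the zeros and poles of finitely many non-zero elements of $\K$.

\begin{lemma}\label{lin}
Let $\R\subset\F\subset\K$ be a subfield stable under differentiation. Let $\mathcal R\subset\F^N$ be a subspace of rows, of codimension $c$, that contains no non-zero real vector. Then there are $\lambda_1,\dots,\lambda_c\in\F^N$ such that any column $x$ of functions is recovered, by differentiation and $\F$-linear operations, from $\lambda_1x,\dots,\lambda_cx$ and the quantities $\rho\dot x$, $\rho\in\mathcal R$.
\end{lemma}

\begin{proof}
Put $\mathcal R_{-1}=\F^N$, $\mathcal R_0=\mathcal R$, and $\mathcal R_{i+1}=\{\lambda\in\mathcal R_i:\dot\lambda\in\mathcal R_i\}$ for $i\ge0$. These are subspaces, and they decrease to a subspace stable under differentiation. Its reduced echelon basis has derivative zero and is therefore real. So that subspace is zero.

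Differentiation induces injective $\F$-linear maps
\[
 \mathcal R_i/\mathcal R_{i+1}\to\mathcal R_{i-1}/\mathcal R_i,\qquad i\ge0.
\]
Take a basis of the last non-zero quotient, differentiate it, complete the result to a basis of the next quotient, and continue. This produces a basis of $\F^N$ made of $c$ chains $\lambda,\dot\lambda,\dots,\lambda^{(s)}$, in which every term but the last lies in $\mathcal R$. Let $\lambda_1,\dots,\lambda_c$ be the first terms. The identity
\[
 \lambda^{(l+1)}x=\tfrac{d}{dt}(\lambda^{(l)}x)-\lambda^{(l)}\dot x
\]
then gives the product of $x$ with each basis vector.
\end{proof}

\emph{Part (a), the first $p$ rows.}
Apply (\ref{cay}) to these rows, so that $\dot C=\dot ZZ^\dag$. Denote the entries of the last column of $Z$ by $a_j+\imath b_j$. Take as outputs all real coordinates of $Z$ except $b_1,\dots,b_p$.

Let $j\le p$, and suppose that $b_1,\dots,b_{j-1}$ are known. Modulo known terms, for $i<j$,
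\[
 \dot C_{ij}\equiv(\dot b_i-\imath\dot a_i)b_j,\qquad \Im\dot C_{jj}\equiv a_j\dot b_j-\dot a_jb_j .
\]
Define two columns of length $2j-1$ by
\begin{equation}\label{xg}
\begin{split}
 x_j&=\big((-\Im C_{ij},\Re C_{ij})_{i<j},\ \tfrac12(a_jb_j-\Im C_{jj})\big),\\
 g_j&=\big((\dot a_i,\dot b_i)_{i<j},\ \dot a_j\big).
\end{split}
\end{equation}
Then $g_j$ is known and $\dot x_j\equiv b_jg_j$. At $X=I$ we have $\dot a_i+\imath\dot b_i=h_{in}/2$, and these controls are free. So no non-zero real row annihilates $g_j$.

Apply Lemma~\ref{lin} to the annihilator of $g_j$. One more output makes $x_j$ known. Then $b_j$ is known from $\dot x_j$, and so are $\Im C_{jj}$ and the $C_{ij}$, $i<j$. After $p$ such stages $Z$ is known, and $C+C^\dag=I+ZZ^\dag$ gives the rest of $C$. The first $p$ rows of $X$ are thus known after $2p(n-p)$ outputs.

\emph{Part (a), the remaining rows.}
Denote the rows of $X$ by $e_1,\dots,e_n$, so that $h_{ij}=\dot e_ie_j^\dag$. Let $N_j$ be the set of vertices $i<j$ not adjacent to $j$. Fix $p<j<n$ and suppose that $e_1,\dots,e_{j-1}$ are known. The row $e=e_j$ lies in the space $W\subset\K[\imath]^n$ orthogonal to the known rows
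\begin{equation}\label{rows}
 e_1,\dots,e_{j-1},\qquad \dot e_i\quad(i\in N_j).
\end{equation}

We check all non-degeneracy conditions at one jet. Let $S\subset N_j$ have $s\ge1$ elements. The $s$ vertices $l=n-s,\dots,n-1$ exceed $j$ and satisfy $|N_l|\le s-1$, so each has a neighbor in $S$. By Hall's theorem there is an injection $\tau:N_j\to\{j+1,\dots,n-1\}$ with $\tau(i)$ adjacent to $i$. Let $\star$ be a jet with $X=I$, $h_{i\tau(i)}=1$ for $i\in N_j$, $h_{jn}=\imath$, and all other edges switched off.

At $\star$ the rows (\ref{rows}) are distinct coordinate vectors, other than the $j$th and the $n$th. Hence $W$ has dimension $w=n-j+1-|N_j|\ge2$. Project the remaining $w$ coordinate vectors onto $W$, starting with the $j$th and the $n$th, and orthogonalize them without normalizing. This gives a known orthogonal basis $f_1,\dots,f_w$ of $W$, which is regular at $\star$ and equals those coordinate vectors there.

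Put $\nu_l=f_lf_l^\dag$ and $c_l=ef_l^\dag$. We add $2w-2$ outputs: the real and imaginary parts of $c_3,\dots,c_w$, together with
\begin{equation}\label{two}
 \Im(\nu_2c_1^2+\nu_1\bar c_2^{\,2}),\qquad \Im(c_1c_2).
\end{equation}
We claim that $e$ is now known. In characteristic zero it is enough to prove $\delta e=0$ for every derivation $\delta$ of $\K$ that vanishes on the known elements.

For such a $\delta$, the row $\delta e$ lies in $W$ and is orthogonal to $f_3,\dots,f_w$. It is therefore determined by the four real coordinates of $(\delta c_1,\delta c_2)$. These satisfy three linear equations, obtained by applying $\delta$ to $ee^\dag=1$ and to (\ref{two}). At $\star$ we have $c_1=1$ and $c_2=0$, and the equations reduce to $\Re\delta c_1=\Im\delta c_1=\Im\delta c_2=0$. So they have rank three over $\K$. One non-zero solution is the row
\[
 v=\bar c_1f_2-\bar c_2f_1 ,
\]
as follows from $ve^\dag=0$, $vf_1^\dag=-\nu_1\bar c_2$ and $vf_2^\dag=\nu_2\bar c_1$. Thus $\delta e=\alpha v$ with $\alpha\in\K$.

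The commutator $[\delta,d/dt]$ is another derivation that vanishes on the known elements, so it also sends $e$ to a multiple of $v$. It follows that $\delta\dot e-\alpha\dot v$ is a multiple of $v$. Now apply $\delta$ to $\dot ee^\dag=h_{jj}=0$ and use $ve^\dag=0$:
\[
 0=\alpha(\dot ve^\dag+\dot ev^\dag)=2\imath\alpha\,\Im(\dot ev^\dag).
\]
At $\star$ we have $\Im(\dot ev^\dag)=1$. Hence $\alpha=0$, which proves the claim.

The last row of $X$ is determined by the others. The total number of outputs is
\[
 2p(n-p)+2\sum_{p<j<n}(n-j-|N_j|),
\]
which is twice the number of edges. This proves (a).

\begin{remark}\label{expl}
In the first half of the proof, the single chain of Lemma~\ref{lin} satisfies $\lambda^{(l)}g_j=0$ for $l\le2j-3$ and $\lambda^{(2j-2)}g_j\ne0$. Differentiating shows that $g_j,\dots,g_j^{(2j-3)}$ are independent and annihilated by $\lambda$. The flat outputs of the star can therefore be taken to be
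\[
 a_j,\qquad\det\big(x_j,g_j,\dot g_j,\dots,g_j^{(2j-3)}\big),\qquad 1\le j\le n-1,
\]
with $x_j,g_j$ as in (\ref{xg}). For $j=1$ the determinant is $x_1$.
\end{remark}

\emph{Part (b).}
Write $X=P+\imath Q$ with $P,Q$ real, and put $S=P^{-1}Q$. Unitarity gives $S=S^T$ and $P(I+S^2)P^T=I$. From the system we obtain
\[
 \dot S=u_nP^{-1}E_{nn}P(I+S^2)=u_nvv^T,
\]
where $v$ is the last column of $P^{-1}$. With $u_0=0$, the rows of $P$ satisfy $\dot p_j=u_jp_{j+1}-u_{j-1}p_{j-1}$ for $j<n$.

Take as outputs the $n-1$ non-constant entries of $\tilde p=p_1/P_{11}$. For $j\le n$, the known row $\tilde p^{(j-1)}$ is a $\K$-combination of $p_1,\dots,p_j$ with non-zero last coefficient. Since $p_1,\dots,p_{n-1}$ annihilate $v$, the column $v$ is proportional to a known column $\tilde v$.

The known symmetric matrices $M$ with $\tilde v^TM\tilde v=0$ form a hyperplane, and they satisfy $\mathrm{tr}(M\dot S)=0$. This hyperplane contains no non-zero real matrix, because $v$ takes every unit value as $X$ ranges over $\mathrm{SO}(n)$. By Lemma~\ref{lin}, one more output makes $S$ known.

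The rows of $X$ are $e_j=p_j(I+\imath S)$. Orthogonalizing the rows $\tilde p^{(j-1)}(I+\imath S)$ gives known rows $\kappa_je_j$ with $0\ne\kappa_j\in\K$. Their squared norms $\kappa_j^2$ are known, hence so are the $\kappa_j$ and $X$. We have used $n$ outputs, which proves (b).

\emph{Part (c).}
Let $P_1,\dots,P_k$ be a basis of $\fp^\perp$. The case $k=0$ is trivial, so let $1\le k\le n-2$. Denote the columns of $X$ by $\chi_1,\dots,\chi_n$. Let $M(X)$ be the real $k\times n$ matrix with entries $\imath\chi_a^\dag P_l\chi_a$.

We first show that the maximal rank $r$ of $M$ is $k$. Right multiplication by signed permutation matrices of determinant one permutes the columns of $M$ arbitrarily. So, on an open dense set, any $r$ columns of $M$ form a basis of its range. Right multiplication by an element of $\SU(2)$ acting on two columns of $X$ leaves $n-2\ge r$ columns of $M$ unchanged. These subgroups therefore preserve the range locally. Their Lie algebras span $\su(n)$, so the range is locally constant. If $r<k$, some non-zero $P\in\fp^\perp$ would satisfy $\chi^\dag P\chi=0$ on an open set of unit vectors, which is impossible.

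Let $\mathbb T$ be the diagonal torus and $\mathfrak t\cong\R^{n-1}$ its Lie algebra. Locally, write $X=Ye^x$, where $x\in\mathfrak t$ and $Y$ is an analytic function of the coset $X\mathbb T$. Take $n^2-n$ local coordinates of this coset as outputs. Since $H=\dot YY^\dag+X\dot xX^\dag$,
\begin{equation}\label{tor}
 \langle X^\dag P_lX,\dot x\rangle=\langle P_l,H_0-\dot YY^\dag\rangle,\qquad1\le l\le k .
\end{equation}
The right side is a function of the outputs and their derivatives.

Let $\F\subset\K$ be generated by $\R$, the real coordinates of the projectors $\chi_a\chi_a^\dag$, and their derivatives. Its elements are also functions of the outputs and their derivatives. Let $\mathcal R\subset\F\otimes\mathfrak t$ be spanned by the diagonal parts of the $X^\dag P_lX$. It has dimension $k$. Its real vectors form a subspace of $\mathfrak t$ of dimension at most $k<n-1$. By the symmetry used above, this subspace is invariant under permutations. Permutations act irreducibly on $\mathfrak t$, so it is zero.

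By Lemma~\ref{lin} and (\ref{tor}), $n-1-k$ further outputs determine $x$, and hence $X$, outside the zeros and poles of finitely many non-zero elements of $\K$. The total is $n^2-1-k=m$. This proves (c).\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{nonflat}}

\begin{lemma}\label{obs}
Suppose that (\ref{sys}) is parametrizable, and let $\fq$ be a proper subspace of $\su(n)$ containing $\fp$. Then, for every $\eta$ in some non-empty open subset of $H_0+\fp$, there is $\xi\in\fq$ such that
\begin{equation}\label{cond}
 [\xi,\eta]\notin\fq,\qquad[\xi,[\xi,\eta]]\in\fq+[\xi,\fq]+[\eta,\fq].
\end{equation}
\end{lemma}

\begin{proof}
For a vector field $V$, put $\theta_V=(V\phi)\phi^{-1}$. Direct computation gives
\begin{equation}\label{mc}
 V\theta_W-W\theta_V=\theta_{[V,W]}+[\theta_V,\theta_W].
\end{equation}
Let $D$ be the total time derivative, and put $\eta=\theta_D=H_0+\sum_j\psi_jH_j$. All derivatives of $\eta$ lie in $\fp$.

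As $\phi$ is a submersion, there is a coordinate field $\partial_k=\partial/\partial y_i^{(k)}$ for which $\theta=\theta_{\partial_k}$ does not lie everywhere in $\fq$. Fix such an $i$ and take $k\le r$ maximal. Then $\xi=\theta_{\partial_{k+1}}$ lies everywhere in $\fq$, and so do its derivatives. Write a prime for $\partial_{k+1}$. Since $[\partial_{k+1},D]=\partial_k$ and $[\partial_{k+1},\partial_k]=0$, identity (\ref{mc}) gives
\[
 \theta+[\xi,\eta]=\zeta,\qquad\theta'-\partial_k\xi=[\xi,\theta],
\]
where $\zeta=\eta'-D\xi\in\fq$. Substituting the first relation into the second yields
\[
 [\xi,[\xi,\eta]]=\partial_k\xi-\zeta'+[\xi,\zeta+\eta']+[\xi',\eta].
\]
So (\ref{cond}) holds on the non-empty open set where $\theta\notin\fq$. The map $\psi$ is open, so the values of $\eta$ on this set fill an open subset of $H_0+\fp$.
\end{proof}

\emph{Part (a).}
Suppose that the system is parametrizable. Apply Lemma~\ref{obs} with $\fq$ the Lie algebra generated by $\fp$, and let $P$ be the component of $\eta$ orthogonal to $\fq$. Then $P$ is orthogonal to $\fq+[\xi,\fq]+[\eta,\fq]$, so
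\[
 0=\langle P,[\xi,[\xi,\eta]]\rangle=-\|[\xi,P]\|^2 .
\]
This gives $[\xi,\eta]\in\fq$, contrary to (\ref{cond}).

\emph{Part (b).}
Put $d=n^2-1$, and note that $n\ge3$. The pairs $(\eta,\fq)$ with $0\ne\eta\in\fq$ and $\dim\fq=\mu$ form a manifold of dimension $d+(\mu-1)(d-\mu)$. Call a pair \emph{bad} if (\ref{cond}) holds for some $\xi\in\fq$. This property is unchanged when $\eta$ is rescaled. By Lemma~\ref{obs}, if $\fq$ is spanned by the matrices of a parametrizable system, then $(\eta,\fq)$ is bad for a non-empty open set of $\eta\in\fq$. By Fubini's theorem, it suffices to show that the bad pairs have measure zero.

All sets below are semialgebraic, so we may count dimensions. We may also assume that $\eta$ has distinct eigenvalues. For a bad pair, choose $a,b,c\in\fq$ with
\[
 [\xi,[\xi,\eta]]=a+[\xi,b]+[\eta,c].
\]
Let $U=\mathrm{span}\{\eta,\xi,a,b,c\}$ have dimension $s+2$, so that $0\le s\le3$ and $s+2\le\mu$. Let $\mathcal U_s$ be the set of pairs $(\eta,U)$ obtained in this way. The subspaces $\fq\supset U$ form a family of dimension $(\mu-s-2)(d-\mu)$. It is therefore enough to prove
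\begin{equation}\label{goal}
 \dim\mathcal U_s-d<(s+1)(d-\mu).
\end{equation}

Complete $\eta,\xi$ to a basis of $U$ by $v_1,\dots,v_s$, and expand $a,b,c$ in this basis. We get
\begin{equation}\label{eq}
 [\xi,[\xi,\eta]]=\alpha\xi+\beta\eta+\gamma[\xi,\eta]+\sum_{i=1}^sL_iv_i ,
\end{equation}
where $L_i=\alpha_i+\beta_i\ad_\xi+\gamma_i\ad_\eta$ and the $s$ real triples $(\alpha_i,\beta_i,\gamma_i)$ are linearly independent.

Suppose first that $s=0$. Pairing (\ref{eq}) with $[\xi,\eta]\ne0$ gives $\gamma=0$. If $\beta=0$, then $\ad_\xi^3\eta=0$, which forces $[\xi,\eta]=0$. So $\beta\ne0$, and $\eta+(\alpha/\beta)\xi$ lies in the $\beta$-eigenspace of $\ad_\xi^2$. This eigenspace has two real dimensions for each pair of eigenvalues of $\xi$ at distance $\sqrt{-\beta}$. These pairs form a bipartite graph on $n$ vertices, so there are at most $n^2/4$ of them. Normalizing $\xi$, we find $\dim\mathcal U_0\le(d-1)+1+n^2/2$. This gives (\ref{goal}), because $3n^2/4<d$.

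Now let $s\ge1$. Fix $\eta$ and the $3s+3$ scalars in (\ref{eq}). We claim that the solutions $(\xi,v_1,\dots,v_s)$ form a set of dimension at most $d_s$, where
\[
 d_1=d+n-1,\qquad d_2=2d,\qquad d_3=3d .
\]
The maps $\ad_\xi$ and $\ad_\eta$ are skew, so $L_i$ is invertible if $\alpha_i\ne0$. In that case $v_i$ is determined by the other unknowns, and the dimension is at most $sd$. This always happens for $s=3$. It remains to treat $s=1,2$ with all $\alpha_i=0$.

For $s=1$, the dimension is at most that of the set of $(\xi,v)$ with $[\beta_1\xi+\gamma_1\eta,v]=0$. If $\beta_1=0$, this is $d+n-1$. Otherwise it is the dimension of the set of commuting pairs in $\su(n)$. By simultaneous diagonalization, that is at most $(n^2-n)+2(n-1)=d+n-1$.

For $s=2$, the cokernel of $(v_1,v_2)\mapsto L_1v_1+L_2v_2$ is the common centralizer of $\xi$ and $\eta$. If it has dimension $j$, the solutions $(v_1,v_2)$ have dimension at most $d+j$. In an eigenbasis of $\eta$, the matrix $\xi$ then splits into $j+1$ blocks, so it lies in a set of dimension at most $d-j$. The total is at most $2d$, and the claim is proved.

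Each point of $\mathcal U_s$ comes from a family of data in (\ref{eq}) of dimension at least $1+s(s+2)$. Indeed, $\xi$ may be rescaled, and $v_1,\dots,v_s$ may be any completion of the basis. Hence
\[
 \dim\mathcal U_s-d\le d_s+3s+2-s(s+2).
\]
For $s=1,2,3$ the right side equals $d+n+1$, $2d$ and $3d-4$. Thus (\ref{goal}) follows, respectively, from
\[
 2\mu<n^2-n-2,\qquad3\mu<n^2-1,\qquad4\mu<n^2+3 .
\]
These cases require $\mu\ge3$, and hence $n\ge4$. All three inequalities then follow from $\mu\le n^2/4$. The last assertion of the theorem follows from Remark~\ref{imp}.\hfill$\blacksquare$

\end{document}
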